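\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[Max-Sum-min $p$-dispersion in a continuous 2D PF]{Hardness and approximation of Max-Sum-min $p$-dispersion in a continuous planar Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Max-Sum-min $p$-dispersion selects $p$ points so as to maximize the sum of their nearest-neighbor distances. Dupin proved that it is polynomial in a finite 2D Pareto Front (PF), and proposed to handle continuous PFs by sampling. This paper shows how far that result extends to polygonal PFs, the finite unions of segments and points.
Firstly, with the Euclidean distance, the problem is NP-hard even in the convex PF of a bi-objective linear program with two variables.
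Secondly, in polygonal PFs that may be disconnected, it is polynomial for the $\ell_1$ distance, and NP-hard for $\ell_m$ when $m>1$ is rational or infinite.
Thirdly, for all these distances, a $(1-\eps)$-approximation is computable in time $1/\eps$ times a polynomial in the input size, $p$ and $\log(1/\eps)$, whereas sampling followed by Dupin's algorithm is cubic in $1/\eps$.
For $m>1$ and general polygonal PFs, this exponent $1$ is optimal unless Subset Sum with $q$ items and target $T$ is solvable in $T^{1-\gamma}q^{O(1)}$ time for some $\gamma>0$.
\end{abstract}

\maketitle

\section{Introduction}

A problem with two conflicting objectives usually has too many best compromises to show to a decision maker. Their images in the objective space form a two-dimensional (2D) Pareto Front (PF), from which one wants to select $p$ well-spread points. Dupin \cite{dupin} studied this selection with $p$-dispersion criteria. A 2D PF is totally ordered, and he used this order to design polynomial dynamic programming (DP) algorithms for three variants. One of them is Max-Sum-min $p$-dispersion, which maximizes the sum of the distances from each selected point to its nearest selected neighbor. It is solved in $O(pn^3)$ time in a PF of $n$ points.

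These algorithms need a finite PF. The PF of a bi-objective linear program (LP) is a convex polygonal line, and mixed integer programs produce unions of segments and isolated points. For such PFs, \cite[Section 8.4]{dupin} proposes to sample the segments and to solve the finite problem. Two questions follow. Can a better choice of candidate points give an exact polynomial algorithm? If not, how much does precision cost?

We answer both questions for Max-Sum-min $p$-dispersion, the second one conditionally. Although its objective only couples three consecutive points, the Euclidean problem is NP-hard on a convex polygonal line. The reason is that a good solution keeps certain points halfway between their neighbors. Each such point reflects the displacement of one neighbor onto the other, and a sequence of reflections computes a signed sum. We then show that a relative precision $\eps$ can be reached in time nearly linear in $1/\eps$. For general polygonal PFs and $\ell_m$ distances with $m>1$, a smaller exponent would lower the dependence on the target in the pseudo-polynomial complexity of Subset Sum.

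Section 2 defines the problem, and Section 3 compares our results with earlier work. Section 4 describes the structure of optimal solutions. Sections 5 and 6 contain the two lower bounds, and Section 7 the approximation scheme. Section 8 discusses consequences and limits, and Section 9 concludes.

\section{Problem statement}

For $y,z\in\RR^2$, write $y\prec z$ if $y^1<z^1$ and $y^2>z^2$, and $y\preccurlyeq z$ if $y\prec z$ or $y=z$. A \emph{polygonal PF} is a finite union $E$ of closed segments and points in which any two points are comparable for $\preccurlyeq$. Its \emph{vertices} are the endpoints of the segments and the isolated points. They are rational, and their number is $n$. We assume that $E$ contains a segment of positive length. The PF is \emph{convex} if it is the graph of a convex function on an interval. It is then the PF of the LP that minimizes $(y^1,y^2)$ over the convex hull of $E$.

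Distances are given by the $\ell_m$ norm $\|\cdot\|$, where $m\geqslant1$ is a fixed rational number or $m=\infty$. They are not raised to a power, so that $\alpha=1$ in the notation of \cite{dupin}.

Let $p\geqslant 2$ and $N=p-1$. A \emph{chain} is a sequence $z_0\preccurlyeq\dots\preccurlyeq z_N$ in $E$, and its \emph{gaps} are $g_i=\|z_i-z_{i-1}\|$. Distances increase along a 2D PF, so each point has a nearest neighbor adjacent to it in the chain \cite[Lemmas 2 and 3]{dupin}. The sum of the nearest-neighbor distances is thus
\begin{equation}\label{F}
F(z)=g_1+\sum_{i=1}^{N-1}\min(g_i,g_{i+1})+g_N .
\end{equation}
The $p$ terms of (\ref{F}) are the \emph{contributions} of $z_0,\dots,z_N$. Max-Sum-min $p$-dispersion, or \emph{$p$-dispersion-MSm}, maximizes $F$ over the chains of $p$ distinct points. Its value is denoted $\OPT$. The decision version compares $\OPT$ with a rational threshold. A \emph{$(1-\eps)$-approximation} is a chain of distinct points with $F\geqslant(1-\eps)\OPT$.

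Let $L$ be $p$ plus the bit length of $E$. Polynomial time means $L^{O(1)}$ bit operations. The notation $O^*$ hides factors that are polynomial in $L$ and $\log(1/\eps)$.

\section{Related works}

\subsection{Dispersion in finite and continuous sets}

The Max-Sum-min criterion is one of the four models of Erkut and Neuman \cite{erkut}. It is called remote-pseudoforest in \cite{chandra}. We use the following result.

\medskip
\noindent\textbf{Theorem A} \cite[Theorem 3]{dupin}. \emph{In a 2D PF of $n$ points, $p$-dispersion-MSm is solvable with $O(pn^3)$ distance evaluations, additions and comparisons.}
\medskip

Max-min $p$-dispersion, which maximizes the smallest distance, is NP-hard in the plane \cite{wang}. It is polynomial in a finite 2D PF \cite{dupin} and for finitely many points in convex position \cite{tkachenko}. In continuous ordered sets, Li and Wang \cite{li} solve a Max-min problem on intervals, and Emmerich et al.\ \cite{emmerich} relate optimal Solow--Polasky diversity in a PF to uniform $\ell_1$ spacing. A classical way to solve a continuous location problem is to compute a finite set that contains an optimal solution \cite{hooker}. We know of no earlier hardness result for $p$-dispersion-MSm in a continuous 2D PF, and of no algorithm for it other than sampling.

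\subsection{Subset Sum and the techniques used}

Subset Sum asks whether some of $q$ given positive integers add up to $T$. Partition asks whether signs can be given to the integers so that their sum is zero. Both are NP-complete. Subset Sum is solvable in time nearly linear in $q+T$ \cite{bringmann}, and recent work replaces $T$ with the largest item \cite{jin}. To our knowledge, no $T^{1-\gamma}q^{O(1)}$ time algorithm is known for any $\gamma>0$. Such an algorithm was excluded in \cite{abhs} under the Strong Exponential Time Hypothesis. However, refutations of the Exponential Time Hypothesis were announced in October 2026 \cite{anthropic,openai}. We assume neither hypothesis, and state our bound on the exponent as a reduction from Subset Sum.

Several ideas below have precedents. Signed sums along a chain appear in the hardness of ruler folding \cite{hopcroft}. Forcing extreme values with a convex quadratic term is used by Sahni \cite{sahni}. L\"offler and van Kreveld \cite{loffler} encode Subset Sum in the choice of one point on each of several segments, to maximize a convex hull. Section 6 uses multisets with equal power sums, as in the Prouhet--Tarry--Escott problem. Section 7 uses adaptive approximation on dyadic squares, in the tradition of \cite{birman}.

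\subsection{Summary of contributions}

Table \ref{tab} compares finite and polygonal PFs. Regular sampling guarantees a precision $\eps$ with a number of points of order $n+p/\eps$, so that Theorem A takes $O^*(\eps^{-3})$ time. Its DP table is indexed by pairs of points, and is already quadratic in $1/\eps$.

\begin{table}[ht]
\caption{Complexity of $p$-dispersion-MSm. The lower bounds $\dagger$ and $\ddagger$ assume respectively that FPT $\neq$ W[1], and that Subset Sum has no $T^{1-\gamma}q^{O(1)}$ time algorithm with $\gamma>0$.}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
PF and distance & Exact solution & $(1-\eps)$-approximation\\
\hline
finite & $O(pn^3)$ \cite{dupin} & \\
polygonal, $m=1$ & polynomial (Prop.~\ref{l1}) & \\
\hline
convex, $m=2$ & NP-hard (Th.~\ref{thConvex}) & $O^*(\eps^{-1})$ (Th.~\ref{thAlgo})\\
 & & not $\eps^{-o(1)}L^{O(1)}$ (Cor.~\ref{cor})$^\dagger$\\
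\hline
polygonal, $m>1$ & NP-hard (Th.~\ref{thExp}) & $O^*(\eps^{-1})$ (Th.~\ref{thAlgo})\\
 & & no smaller exponent (Th.~\ref{thExp})$^\ddagger$\\
\hline
\end{tabular}
\end{table}

\section{Intermediate results}

A chain is \emph{admissible} if it repeats no isolated point of $E$. Admissible chains form a compact set, and each of them is a limit of chains of distinct points. Moving every point by at most $\delta$ changes $F$ by at most $2p\delta$.

\begin{lemma}\label{basic}
Every chain satisfies
\begin{equation}\label{upper}
F(z)\leqslant\sum_i g_i+\min_i g_i .
\end{equation}
Every admissible chain that maximizes $F$ has distinct points. Some optimal chain contains the first and the last point of $E$.
\end{lemma}

\begin{proof}
Let $g_j$ be a smallest gap. Bounding the contribution of $z_i$ by $g_{i+1}$ for $i<j$, and by $g_i$ for $i\geqslant j$, gives (\ref{upper}).

Suppose that a point of a segment occurs $k\geqslant2$ times. Keep one copy in place and spread the others on one side of it, along the segment, with a small spacing $\rho$. Their total contribution rises from $0$ to $k\rho$. At most one other contribution decreases, by at most $(k-1)\rho$. Hence $F$ increases.

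Finally, moving $z_0$ and $z_N$ to the ends of $E$ decreases no gap.
\end{proof}

In this section and in Section 7, a point $y$ is identified with its parameter $y^1-y^2$. After a translation and a scaling, the ends of $E$ have parameters $0$ and $1/2$. Join consecutive components of $E$ by segments, and add a ray of slope $-1$ at each end. This gives a polygonal curve $\Gamma(t)$, $t\in\RR$, which the vertices of $E$ cut into \emph{edges}. The interior of an edge is either contained in $E$ or disjoint from it.

The slopes of the two coordinates of $\Gamma$ have absolute values that sum to $1$ and are at least some $\kappa=2^{-O(L)}$. Let $d(s,t)$ be $\|\Gamma(t)-\Gamma(s)\|$ with the sign of $t-s$. Adding $h\geqslant0$ to both coordinates of a nonnegative vector increases its norm by at least $h$. So $d$ increases in $t$ and decreases in $s$, at rates between $\kappa$ and $1$. Also $|d(s,t)|\geqslant|t-s|/2$. Taking $p-1$ copies of a non-isolated point, together with the farther end of $E$, shows that $\OPT\geqslant1/8$.

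\begin{lemma}[Equal gaps]\label{equal}
For $s,t\in\RR$ and $1\leqslant k\leqslant p$, there is a unique sequence $s=t_0,\dots,t_k=t$ in which all the $d(t_{j-1},t_j)$ are equal. Let $G_k(s,t)$ be their common value.
\begin{enumerate}
\item[(a)] $G_k$ increases in $t$ and decreases in $s$. The point $t_j$ increases in $t$ if $j>0$, and in $s$ if $j<k$. All these rates lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. For $s,t\in[0,1]$, these functions can be evaluated to $b$ bits in $(L+b)^{O(1)}$ time.
\item[(b)] For any sequence of $k$ steps from $s$ to $t$, $G_k(s,t)$ lies between the smallest and the largest value of $d$ on a step. In particular, $G_k$ is $1$-Lipschitz in each variable.
\item[(c)] $G_k$ is convex on every convex set of pairs $s\leqslant t$ on which each $t_j$ stays in a fixed edge.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\nu_r(s)$ by $d(s,\nu_r(s))=r$. It increases in $s$ and in $r$, at rates in $[\kappa,1/\kappa]$. Its $k$-th iterate $\nu_r^k(s)$ thus increases in both, at rates in $[\kappa^k,k\kappa^{-k}]$. So $\nu_r^k(s)=t$ has a unique solution $r=G_k(s,t)$, and $t_j=\nu_r^j(s)$. This gives the claims of (a) about the variable $t$. Reversing the curve gives those about $s$. By the bounds on the rates, bisection with polynomially many extra bits evaluates all these functions.

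If all the steps of a sequence are at least $r$, then $t\geqslant\nu_r^k(s)$ by induction, so $G_k(s,t)\geqslant r$. The upper bound is symmetric. Moving one end of the equal-gap sequence gives the Lipschitz property.

For (c), take a convex combination of the equal-gap sequences of two pairs. As $\Gamma$ is affine on each edge and the norm is convex, each step is at most the same combination of the two values of $G_k$. Now apply (b).
\end{proof}

A point $z_i$ of a chain is \emph{pinned} if it is a vertex of $E$. It is \emph{balanced} if $0<i<N$ and $g_i=g_{i+1}$. It is \emph{loose} if it is neither pinned nor balanced.

\begin{prop}\label{structure}
Some optimal chain contains both ends of $E$ and has at most two loose points between any two successive pinned points.
\end{prop}

\begin{proof}
Among the optimal chains that contain both ends, choose one with the largest sum of parameters. Suppose that $z_i,z_j,z_l$ are three successive loose points with no pinned point between them. Move $z_j$ slightly in either direction, keeping equal gaps from $z_i$ to $z_j$ and from $z_j$ to $z_l$. The moving points stay inside their edges, hence in $E$. The strict inequalities between adjacent gaps at $z_i,z_j,z_l$ persist. Therefore
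\[
F=\text{constant}+c\,G_{j-i}(z_i,z_j)+c'\,G_{l-j}(z_j,z_l)
\]
with fixed $c,c'\geqslant0$. By Lemma \ref{equal}(c), this function of $z_j$ is convex. It has an interior maximum, so it is constant. By Lemma \ref{equal}(a), moving $z_j$ forward increases the sum of parameters, a contradiction.
\end{proof}

\begin{prop}\label{l1}
For $m=1$, $p$-dispersion-MSm in a polygonal PF is solvable exactly in polynomial time.
\end{prop}

\begin{proof}
Here $d(s,t)=t-s$. Among the optimal chains that contain both ends, minimize $\sum g_i^2$. If a point is loose, move it by a small $\rho$ into its larger gap. It gains $\rho$, one neighbor loses at most $\rho$, and the other loses nothing. As $\sum g_i^2$ decreases, this is impossible. So every selected point has a parameter $v+(v'-v)j/k$, where $v,v'$ are vertices, $1\leqslant k<p$ and $0\leqslant j\leqslant k$. Apply Theorem A to those of these $O(n^2p^2)$ rational points that lie in $E$.
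\end{proof}

The next result adapts the greedy procedure of \cite[Algorithm 4]{dupin}.

\begin{prop}\label{maxmin}
Let $s\leqslant t$ be rational points of $E$, let $1\leqslant k\leqslant p$ and $0<\delta\leqslant1$. In time polynomial in the size of the data and in $\log(1/\delta)$, one can decide whether an admissible chain with $k$ gaps goes from $s$ to $t$. If so, one can compute such a chain and a lower bound $\hat G_k(s,t)$ on its gaps, such that no such chain has all its gaps above $\hat G_k(s,t)+\delta$.
\end{prop}

\begin{proof}
A chain exists exactly when $[s,t]$ contains a non-isolated point of $E$, or at least $k+1$ points of $E$. To test a value $r\geqslant\delta/2$, start from $t_0=s$. Given $t_j$, find $t'$ with $r-\delta/4\leqslant d(t_j,t')\leqslant r$, and let $t_{j+1}$ be the first point of $E$ at or after $t'$. The test succeeds if $t_k$ exists and $t_k\leqslant t$. Replacing $t_k$ with $t$ then gives a chain with gaps at least $r-\delta/4$. If some chain has gaps at least $r$, then by induction $t_j$ never passes its $j$-th point, and the test succeeds.

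If $r=\delta/2$ fails, return any admissible chain and the value $0$. Otherwise, bisect in $[\delta/2,1]$ until a success $r$ and a larger failure differ by at most $\delta/2$, and return $r-\delta/4$.
\end{proof}

\section{$p$-dispersion-MSm is NP-hard in a convex 2D PF}

In this section the distance is Euclidean. Let $a_1,\dots,a_q$ be an instance of Partition, with $q\geqslant2$ and sum $S$. We start from a nearly equilateral convex polygonal line, and replace its corners with very short segments, called sites. A good solution has one point on each site. To first order, the points on odd sites must lie halfway between their neighbors. To second order, they gain by lying at an end of their site. The two requirements will be compatible only if the instance has a solution.

Let $H=CS$, where $C$ is a large absolute integer constant. The constants in $O(\cdot)$ are absolute and independent of $C$. Note that $q\leqslant S\leqslant H$. Put
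\[
N=2q+1,\qquad \eta=H^{-15},\qquad\lambda=H^{-17},\qquad\zeta=\lambda^2H^{-2}.
\]
For $0<i<2q$, let $\theta_i=2\arctan(H^{-1})$ if $i$ is odd, and $\theta_i=2\arctan(H^{-5})$ if $i$ is even. Let $\theta_{2q}=\arccos(5/13)$. Let $e_1=(7/25,-24/25)$, and obtain $e_{i+1}$ by turning $e_i$ counterclockwise through $\theta_i$. These unit vectors are rational. Define lengths and weights by $\ell_N=1$, $w_N=2$ and, for $1\leqslant k\leqslant q$,
\[
\ell_{2k-1}=\ell_{2k}=1+(q+1-k)\eta,\qquad w_{2k-1}=1+\lambda,\qquad w_{2k}=1-\lambda .
\]
The corners are $c_0=0$ and $c_i=c_{i-1}+\ell_ie_i$. For $0<i<2q$, define the rational vector $\tau_i$ by
\begin{equation}\label{tau}
e_i\cdot\tau_i=1/w_i,\qquad e_{i+1}\cdot\tau_i=1/w_{i+1}.
\end{equation}
The right-hand sides are $1+O(\lambda)$, and $\lambda/\theta_i=O(H^{-12})$. Hence
\begin{equation}\label{bisector}
\tau_i=\frac{e_i+e_{i+1}}{1+\cos\theta_i}+O(H^{-12}).
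\end{equation}
The \emph{site} $\sigma_i$ is the set of points $c_i+\lambda u\tau_i$, with $|u|\leqslant a_k$ if $i=2k-1$, and $|u|\leqslant3S$ if $i$ is even. For $i\in\{0,2q,N\}$, put $\sigma_i=\{c_i\}$. Each site has length $O(H^{-16})$. The $i$-th \emph{link} is the segment from the last point of $\sigma_{i-1}$ to the first point of $\sigma_i$. Let $E$ be the union of the sites and links, and let $p=N+1$.

The $i$-th link has direction $e_i+O(H^{-16})$. By (\ref{bisector}) and $\theta_i\geqslant H^{-5}$, the line $E$ turns left at every vertex. Its first direction is about $-73.7^\circ$, and it turns in total by about $67.4^\circ+O(1/C)$. So $E$ is a convex polygonal PF. It is computable in polynomial time.

We compare $F$ with
\[
U=W-\lambda\sum_{k=1}^q|g_{2k-1}-g_{2k}|,\qquad\text{where }W=\sum_{i=1}^Nw_ig_i .
\]

\begin{prop}\label{clamp}
Every chain satisfies $F\leqslant U$, with equality if $g_1\geqslant\dots\geqslant g_N$. If $F(z)\geqslant N+1$, there is a chain $\bar z$ with $\bar z_i\in\sigma_i$ for all $i$ and $U(z)\leqslant U(\bar z)$.
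\end{prop}

\begin{proof}
Bounding the contribution of each point of even index by the next gap gives
\[
F\leqslant2g_N+\sum_k\bigl(g_{2k-1}+\min(g_{2k-1},g_{2k})\bigr).
\]
Moreover, for all $a$ and $b$,
\[
(1+\lambda)a+(1-\lambda)b-\lambda|a-b|=a+b-2\lambda\max(b-a,0)\geqslant a+\min(a,b).
\]
Both inequalities are equalities for nonincreasing gaps. This proves the first claim.

Suppose that $F(z)\geqslant N+1$. The length of $E$ is $N+O(H^{-13})$, so by (\ref{upper}) every gap is at least $1-O(H^{-13})$. There are $i$ gaps before $z_i$ and $N-i$ after it. The arc of $E$ from $c_0$ to $z_i$ therefore has length $i+O(H^{-12})$. The same holds for the points of $\sigma_i$. Thus $z_i$ lies on $\sigma_i$ or on an adjacent link, within $O(H^{-12})$ of $\sigma_i$.

Let $\bar z_i$ be the point of $\sigma_i$ closest to $z_i$ along $E$, and move all points linearly from $\bar z$ to $z$. During this motion the $i$-th chord has direction $e_i+O(H^{-12})$. Per unit of motion of the $i$-th point, $W$ changes at the rate
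\[
w_i\cos\theta_i-w_{i+1}+O(H^{-12})\qquad\text{or}\qquad w_{i+1}\cos\theta_i-w_i+O(H^{-12}),
\]
according as this point moves forward or backward. For $0<i<2q$, both rates are at most $-H^{-10}$, since $1-\cos\theta_i\geqslant2/(H^{10}+1)$. For $i=2q$, they are close to $5/13-2$ and $10/13-1$. For $i=0$ and $i=N$, the only possible motions have rates close to $-1$ and $-2$. The term $W-U$ changes at a rate of at most $2\lambda<H^{-10}$. Hence $U(z)\leqslant U(\bar z)$.
\end{proof}

A chain with one point per site is described by the numbers $u_i$ such that $z_i=c_i+\lambda u_i\tau_i$, with $u_0=u_{2q}=0$. Put
\[
r_k=2u_{2k-1}-u_{2k-2}-u_{2k},\qquad W_0=\sum_iw_i\ell_i\geqslant N+1.
\]

\begin{prop}\label{expand}
A chain with one point per site satisfies, for $1\leqslant k\leqslant q$,
\begin{equation}\label{diffs}
g_{2k-1}-g_{2k}=\lambda\bigl(r_k+O(H^{-16})\bigr),\qquad g_{2k}>g_{2k+1},
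\end{equation}
and
\begin{equation}\label{U}
U=W_0+\zeta\sum_ku_{2k-1}^2-\lambda^2\sum_k|r_k|+O(\zeta/H).
\end{equation}
\end{prop}

\begin{proof}
We have $g_N=1$. Let $i\in\{2k-1,2k\}$. By (\ref{tau}), the component of $z_i-z_{i-1}$ along $e_i$ is
\[
A=\ell_i+\lambda(u_i-u_{i-1})/w_i=1+O(H^{-14}).
\]
By (\ref{bisector}), the component of $\tau_j$ orthogonal to $e_j$, or to $e_{j+1}$, has absolute value $\tan(\theta_j/2)+O(H^{-12})$. So the component of $z_i-z_{i-1}$ orthogonal to $e_i$ has absolute value $B=\lambda(|u_{2k-1}|/H+O(H^{-4}))$, where the error term includes the effect of the even site. From $\sqrt{A^2+B^2}=A+B^2/(2A)+O(B^4)$ we get
\[
g_i=\ell_i+\frac{\lambda(u_i-u_{i-1})}{w_i}+\frac\zeta2\bigl(u_{2k-1}^2+O(H^{-2})\bigr).
\]
This gives the first part of (\ref{diffs}), and $g_{2k}-g_{2k+1}=\eta+O(H^{-16})>0$. In $W$ the linear terms telescope to zero, so $W=W_0+\zeta\sum u_{2k-1}^2+O(\zeta/H)$. Together with (\ref{diffs}), this gives (\ref{U}).
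\end{proof}

\begin{theorem}\label{thConvex}
With the Euclidean distance and $p$ part of the input, $p$-dispersion-MSm is NP-hard in a convex polygonal PF. Moreover, Partition with sum $S$ reduces in polynomial time to finding a $(1-\eps)$-approximation in such a PF, with $1/\eps=S^{O(1)}$.
\end{theorem}

\begin{proof}
Take the rational threshold $\Lambda=W_0+\zeta(\sum a_k^2-1/2)\geqslant N+1$.

Suppose that the instance has a solution. Choose $u_{2k-1}=\pm a_k$ with $\sum(-1)^ku_{2k-1}=0$. Put $v_0=0$ and $v_k=2u_{2k-1}-v_{k-1}$, so that $|v_k|\leqslant2S$ and $v_q=0$. For $0<k<q$, take $u_{2k}=v_k-H^{-15}$. Each $r_k$ equals $H^{-15}$ or $2H^{-15}$. By (\ref{diffs}) the gaps decrease, so $F=U$. By (\ref{U}), $F=W_0+\zeta\sum a_k^2+O(\zeta/H)\geqslant\Lambda+\zeta/4$.

Suppose that it has no solution, so that every signed sum of the $a_k$ has absolute value at least $1$. For a chain with one point per site, let $\Delta=\sum(a_k-|u_{2k-1}|)\geqslant0$. As $a_k\geqslant1$, we have $\sum u_{2k-1}^2\leqslant\sum a_k^2-\Delta$. Also
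\[
\sum_k|r_k|\geqslant\Bigl|\sum_k(-1)^kr_k\Bigr|=2\Bigl|\sum_k(-1)^ku_{2k-1}\Bigr|\geqslant\max(0,1-\Delta).
\]
Since $\lambda^2\geqslant\zeta$, (\ref{U}) gives $U\leqslant W_0+\zeta(\sum a_k^2-1)+O(\zeta/H)<\Lambda$. By Proposition \ref{clamp}, no chain of $E$ has $F\geqslant\Lambda$.

Finally, $\OPT=O(q)$ and $\zeta=H^{-36}$, so a precision $\eps=H^{-38}$ separates the two cases.
\end{proof}

\section{A lower bound on the exponent of $1/\eps$ in a polygonal 2D PF}

The reduction of Section 5 loses a large power of $S$ in precision. We now give one that loses almost nothing, for any $m>1$. Distances are not linear: displacements of size $R$ perturb the objective by about $R^2$. Making this smaller than the unit $R/S$ of the encoding would require $\eps\approx S^{-2}$. Instead, we arrange for these perturbations to depend only on the final sum, up to any fixed order $K$.

Fix $m>1$ and an even integer $K\geqslant2$. The constants in $O(\cdot)$ depend only on $m$ and $K$. We need unit vectors $e,v$ with $0\prec e$ and $0\prec v$, such that $f(x)=\|e+xv\|$ is smooth near $0$ and $f'(0)=1/3$. For $m=\infty$, take $e=(1/2,-1)$ and $v=(1,-1/3)$. For $m<\infty$, take $e=(a,-b)$ and $v=(b,-a)$, with $a,b>0$ and $a^m+b^m=1$. Then $f'(0)=a^{m-1}b+b^{m-1}a$. This equals $1$ when $a=b$ and tends to $0$ with $a$, so it equals $1/3$ for some algebraic $a$. Write
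\[
f(x)=1+x/3+\varphi(x),\qquad\varphi(0)=\varphi'(0)=0 .
\]

Let $a_1,\dots,a_q$ and $T\leqslant S=\sum a_i$ be an instance of Subset Sum. Choose a large integer constant $C_1$, and then a much larger one $C_2$. Put
\[
M=q(K+1)+1,\qquad R=\frac1{C_2\,q\lceil S^{1/K}\rceil},\qquad u=\frac R{C_1qS},\qquad\eta=10KR .
\]
By the choice of $C_2$, both $MR$ and $MR^{K+1}/u$ are below any prescribed constant.

\subsection*{The front}
Let $c_k=(k-1)(2e+2(1+\eta)v)$ for $1\leqslant k\leqslant M$. \emph{Block} $k$ consists of three sites, formed by the points
\[
c_k-e-x_kv,\qquad c_k,\qquad c_k+e+y_kv .
\]
The blocks $k=1+i(K+1)$, $0\leqslant i\leqslant q$, are \emph{checkpoints}. The variables $x_k$ and $y_k$ range over $[-R/4,R/4]$ in a checkpoint, and over $[-2KR,2KR]$ otherwise, except that $x_1=0$ and $y_M=uT$ are fixed. Between blocks $k$ and $k+1$ lies one more site, made of the two isolated points
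\[
c_k+e+(1+\eta-d_k/2)v,\qquad d_k\in D_k .
\]
The two-element sets of \emph{steps} $D_k\subset[-2KR,2KR]$ are defined below. Let $E$ be the union of these $p=4M-1$ sites. Each site has diameter $O(R)$ and is parallel to $v$, and consecutive sites differ by $e+O(R)$ or $v+O(R)$. So $E$ is a 2D PF. Its vertices will be made rational at the end.

A chain with one point per site is called \emph{regular}. Its \emph{defect} is
\[
P=\sum_{k\leqslant M}|x_k-y_k|+\sum_{k<M}|x_{k+1}-y_k-d_k| .
\]

\begin{prop}\label{regular}
A chain that is not regular has $F\leqslant p-1+O(MR)$. A regular chain satisfies
\begin{equation}\label{Freg}
F\leqslant F_0+\sum_{k=1}^M\bigl(\varphi(x_k)+\varphi(y_k)+\varphi(\min(x_k,y_k))\bigr)-P/6,
\end{equation}
where $F_0=p+(M-1)\eta+uT/2$. Equality holds if $P=0$.
\end{prop}

\begin{proof}
The polygonal line through all the vertices has length $p-1+O(MR)$. A chain that is not regular has two consecutive points in one site, hence a gap $O(R)$. The first claim follows from (\ref{upper}).

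In a regular chain, the two gaps inside block $k$ are $f(x_k)$ and $f(y_k)$, which are at most $1+2KR$. The two gaps after it are $1+\eta-d_k/2-y_k$ and $1+\eta+d_k/2-x_{k+1}$, which are at least $1+7KR$. As $f$ increases near $0$, the block contributes $f(x_k)+f(y_k)+f(\min(x_k,y_k))$. Apart from the three terms in $\varphi$, this equals
\[
3+\tfrac12(x_k+y_k)-\tfrac16|x_k-y_k| .
\]
The point between blocks $k$ and $k+1$ contributes
\[
1+\eta-\tfrac12(y_k+x_{k+1})-\tfrac12|x_{k+1}-y_k-d_k| .
\]
The linear terms add up to $(x_1+y_M)/2=uT/2$.
\end{proof}

\subsection*{The steps}
For each item $i$, choose $\mu_{i,1},\dots,\mu_{i,K}$ such that, for $1\leqslant r\leqslant K$,
\begin{equation}\label{mu}
\sum_{j=1}^K\mu_{i,j}^r=\sum_{j=1}^K(jR)^r+(i-1)\sum_{j=0}^K\bigl((jR)^r-(jR-ua_i)^r\bigr).
\end{equation}
After division by $R^r$, the last term is $O(qua_i/R)=O(1/C_1)$. The map from $K$ numbers to their first $K$ power sums has an invertible Jacobian, of Vandermonde type, at $(1,\dots,K)$. For $C_1$ large, the inverse function theorem thus gives a solution in which every $|\mu_{i,j}-jR|$ is at most $R/(32(K+1))$. The same bound holds for $ua_i$. By Newton's identities, the $\mu_{i,j}$ are the roots of an explicit rational polynomial of degree $K$, so they can be approximated in polynomial time.

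The $K+1$ steps between checkpoints $i-1$ and $i$ form \emph{stage} $i$. It has two \emph{routes}:
\begin{align*}
\text{skip: }&\quad R,\ \dots,\ R,\ -KR;\\
\text{take: }&\quad ua_i+\mu_{i,K},\ \ \mu_{i,K-1}-\mu_{i,K},\ \dots,\ \mu_{i,1}-\mu_{i,2},\ \ -\mu_{i,1}.
\end{align*}
Their sums are $0$ and $ua_i$. The set $D_k$ for the $j$-th step of the stage consists of the $j$-th entries of the two routes. A choice of steps is \emph{pure} if it follows a single route in each stage. Its \emph{states} are $s_k=\sum_{l<k}d_l$. Put
\[
\Phi(y)=q\sum_{j=0}^K\varphi(y+jR).
\]

\begin{prop}\label{routes}
A regular chain whose steps are not pure has $P\geqslant R/4$. For pure steps, $s_M$ is $u$ times the sum of the items taken, and
\begin{equation}\label{cancel}
\sum_{k=1}^M\varphi(s_k)=\Phi(s_M)+O(MR^{K+1}).
\end{equation}
In that case $|s_k|\leqslant2KR$ for all $k$, and $|s_k|\leqslant R/4$ at checkpoints.
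\end{prop}

\begin{proof}
Consider one stage. In units of $R$, and up to a total error of $1/16$, its first step is $1$ or $K$, its last step is $-K$ or $-1$, and its other $K-1$ steps are $\pm1$. The first and last of these integers sum to $1-K$, $0$ or $K-1$. The others have an odd sum, since $K$ is even. So the total is zero only for the two routes. Any other choice has a sum of absolute value at least $15R/16$. The values of $y_k$ at the two checkpoints differ by at most $R/2$, so $P\geqslant R/4$.

Now let the steps be pure. From a state $y$, skipping visits $y+R,\dots,y+KR,y$. Taking visits $y'+\mu_{i,K},\dots,y'+\mu_{i,1},y'$, where $y'=y+ua_i$. This gives the value of $s_M$ and the bounds on the states.

Call two multisets equivalent if their power sums of degrees $0,\dots,K$ agree. Equivalence is preserved by unions and by a common translation. We claim that, if stage $i$ ends in state $y$, then the states visited in stages $1,\dots,i$ are equivalent to $i$ copies of $\{y,y+R,\dots,y+KR\}$. This is clear for $i=0$, and skipping an item just adds one copy. When item $i$ is taken, translate the new state to $0$. By induction, the visited states are then equivalent to $\{0,\mu_{i,1},\dots,\mu_{i,K}\}$ together with $i-1$ copies of $\{jR-ua_i:0\leqslant j\leqslant K\}$. The claim for $i$ is thus exactly (\ref{mu}).

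Apply the claim for $i=q$ to the Taylor polynomial of $\varphi$ of degree $K$. As $\varphi(s_1)=0$, this gives (\ref{cancel}).
\end{proof}

\begin{theorem}\label{thExp}
Let $m>1$ be rational or infinite. With $p$ part of the input, $p$-dispersion-MSm is NP-hard in polygonal PFs, not necessarily connected. If a $(1-\eps)$-approximation can be computed in these PFs in $O^*(\eps^{-(1-\gamma)})$ time for some $0<\gamma<1$, then Subset Sum is solvable in $T^{1-\gamma/2}q^{O(1)}$ time.
\end{theorem}

\begin{proof}
Let $\Lambda=F_0+3\Phi(uT)=p+O(MR)$. By the choice of $C_2$, three times the error in (\ref{cancel}) is at most $u/100$.

If the instance has a solution, follow the corresponding routes and put $x_k=y_k=s_k$. Then $P=0$, and $F\geqslant\Lambda-u/100$.

Suppose that it has none. We show that every chain has $F\leqslant\Lambda-u/15$. For chains that are not regular, this follows from Proposition \ref{regular}. For a regular chain whose steps are not pure, (\ref{Freg}) gives
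\[
F\leqslant\Lambda+O(MR^2)-R/24\leqslant\Lambda-R/48\leqslant\Lambda-u/15 .
\]
For pure steps, $x_k$ and $y_k$ are within $P$ of $s_k$. In particular, $P\geqslant|uT-s_M|\geqslant u$. On the ranges involved, $\varphi'=O(R)$ and $\Phi'=O(MR)$. So (\ref{Freg}) and (\ref{cancel}) give
\[
F\leqslant\Lambda+\frac u{100}+O(MR)\,P-\frac P6\leqslant\Lambda+\frac u{100}-\frac P{12}\leqslant\Lambda-\frac u{15}.
\]

Now move each vertex to a rational point within distance $u/(1000p)$. This takes time polynomial in $q$ and $\log S$. Successive vertices differ by $\Omega(R)$ in both coordinates, so the result is a polygonal PF. The optimum changes by at most $u/500$. A rational number close to $\Lambda-u/30$ is then a valid threshold, which proves NP-hardness.

Since $\OPT=O(p)$, the two cases are also separated by a $(1-\eps)$-approximation with $1/\eps=O(p/u)=O(q^3S^{1+1/K})$. Discarding the items larger than $T$ beforehand ensures that $S\leqslant qT$. For $K>2/\gamma$ we have $(1+1/K)(1-\gamma)<1-\gamma/2$, and this strict inequality absorbs the powers of $\log T$.
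\end{proof}

\section{$p$-dispersion-MSm is approximable in time nearly linear in $1/\eps$}

Proposition \ref{structure} allows DP states with one continuous parameter instead of two. The difficulty is the transition across two successive loose points, which we speed up using convexity.

We use the normalization of Section 4. Let $\delta=\Theta(\eps/p^2)$ be a negative power of $2$. The \emph{samples} are the vertices and the points of $E$ whose parameter is a multiple of $\delta$. For $s\in E$, let $[s]$ be the last sample at or before $s$. It lies in the same component of $E$ as $s$, and in the same half-open dyadic interval of length $\delta$. Rounding all the points of a chain in this way preserves admissibility, and changes each gap by at most $\delta$.

A \emph{run} is a triple $(s,t,k)$, where $s\leqslant t$ are samples joined by an admissible chain with $k$ gaps. Its \emph{value} is the number $\hat G_k(s,t)$ of Proposition \ref{maxmin}. A run is \emph{anchored} if $s$ or $t$ is a vertex. There are $O^*(1/\eps)$ anchored runs. For any $s<t$ whose equal-gap sequence lies in $E$, rounding gives
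\begin{equation}\label{round}
\hat G_k([s],[t])\geqslant G_k(s,t)-2\delta .
\end{equation}

Fix vertices $v,v'$ and positive integers $k_1,k_2,k_3$ with sum at most $N$. For $s,t\in[0,1]$, write $A=G_{k_1}(v,s)$, $B=G_{k_2}(s,t)$ and $C=G_{k_3}(t,v')$, and put
\[
h(s,t)=\min(A,B)+(k_2-1)B+\min(B,C).
\]
This function is $p$-Lipschitz in each variable. The pair $(s,t)$ is \emph{feasible} if $v<s<t<v'$ and the three equal-gap sequences lie in $E$. In that case $h(s,t)$ is the total contribution of their points from $s$ to $t$. On pairs of samples, define $\hat h$ in the same way from the values of the three runs, with $\hat h=-\infty$ if one of them does not exist. By (\ref{round}),
\begin{equation}\label{hath}
\hat h([s],[t])\geqslant h(s,t)-2p\delta\quad\text{for every feasible }(s,t).
\end{equation}

\begin{prop}\label{kernel}
In $O^*(1/\eps)$ time, one can compute a list of triples $(I,J,\psi)$, where $I$ and $J$ are dyadic intervals or single samples and $\psi$ is affine, such that:
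\begin{enumerate}
\item[(a)] $\psi\leqslant\hat h$ on the pairs of samples in $I\times J$;
\item[(b)] for every feasible $(s,t)$, some triple has $([s],[t])\in I\times J$ and $\psi([s],[t])\geqslant h(s,t)-O(p\delta)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Clean squares.} Consider the following $O(np)$ \emph{tests}, as functions of $(s,t)$. The first ones are the differences $t_j-w$, where $w$ is a vertex and $t_j$ is a point of the three sequences other than the fixed ends $v,v'$. The others are $t-s$, $B-A$ and $B-C$. By Lemma \ref{equal}(a), the former are nondecreasing in both variables, and the latter decrease in $s$ and increase in $t$. Each test increases along the corresponding diagonal direction, $(1,1)$ or $(-1,1)$, at a rate at least some explicit $\kappa'=2^{-L^{O(1)}}$.

Given a dyadic square of side $\sigma\geqslant\delta$, evaluate the tests at its corners with error below $\kappa'\delta/2$. The square is \emph{clean} if, for each test, the four results are all above $\kappa'\delta/2$ or all below $-\kappa'\delta/2$. By monotonicity, each test then has a constant nonzero sign on the closed square. If a test prevents this, it is below $\kappa'\delta$ at the start of its diagonal and above $-\kappa'\delta$ at the end. This happens for at most three squares in each diagonal row. So $O(np/\sigma)$ squares of side $\sigma$ are not clean.

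On a clean square, each $t_j$ stays inside one edge. Thus either all its pairs are feasible or none is, and the signs tell which. In the first case, $h$ is a fixed nonnegative combination of $A,B,C$, so it is convex by Lemma \ref{equal}(c). Let $D$ be the sum of $h$ over the four corners, minus four times its value at the center. Subtracting from $h$ a supporting affine function at the center leaves a nonnegative convex function whose corner values sum to $D$. So $h$ is within $D$ of an affine function on the square.

\emph{The list.} Process half-open dyadic squares recursively, starting from $[0,1)^2$, with the first of these rules that applies.
\begin{enumerate}
\item If the side is $\delta$, output each of the at most $(n+1)^2$ pairs of samples where $\hat h$ is finite, with that value as a constant $\psi$.
\item If the square is clean and infeasible, discard it.
\item If it is clean and feasible, and $D$, computed with error at most $\delta$, is at most $2\delta$, output the square. For $\psi$, interpolate at three corners values of $h$ computed with error at most $\delta$, and subtract a large enough constant times $p\delta$.
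\item Otherwise, split the square into four.
\end{enumerate}
In rule (3) we have $D\leqslant3\delta$, so the interpolant is within $O(\delta)$ of $h$ on the square. Then (a) follows from (\ref{hath}). A feasible pair and its rounding end in the same square, which is not discarded. So (b) follows from (\ref{hath}) under rule (1), and from the Lipschitz property under rule (3).

\emph{The number of squares.} A clean square is split only if it is feasible and $D>\delta$. Now $D$ is the sum of two second differences of $h$, one on each diagonal. Fix $\sigma$, and consider a maximal sequence of consecutive clean feasible squares in a diagonal row. Consecutive squares share a corner, so the tests have the same signs on all of them. Hence $h$ is convex along their whole common diagonal. Its slope there varies by $O(p)$ in total, so the second differences on this diagonal sum to $O(p\sigma)$.

Such a sequence ends at the boundary or at a square that is not clean, so there are $O(np/\sigma)$ of them. The sum of $D$ over all clean feasible squares of side $\sigma$ is therefore $O(np^2)$. It follows that $O(np^2/\delta)$ squares are split at each of the $\log_2(1/\delta)$ levels. Each square is processed in $O^*(1)$ time, by Lemma \ref{equal}(a) and Proposition \ref{maxmin}.
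\end{proof}

Consider consecutive runs that start at the first point of $E$, with lengths $k_1,\dots,k_r$ and values $\beta_1,\dots,\beta_r$. Their \emph{score} is
\[
\beta_1+\sum_{j\leqslant r}(k_j-1)\beta_j+\sum_{j<r}\min(\beta_j,\beta_{j+1}).
\]
If $\sum k_j=N$, concatenating their chains gives an admissible chain on which $F$ is at least the score plus $\beta_r$. For each anchored run $\rho$, Algorithm 1 maintains a lower bound $V(i,\rho)$ on the score of some such sequence that has $i$ gaps and ends with $\rho$. We write $\beta(\rho)$ for the value of $\rho$.

\medskip
\noindent\hrulefill

\noindent\textbf{Algorithm 1: $p$-dispersion-MSm in a polygonal PF}

\noindent Set $V(k,\rho)=k\beta(\rho)$ for the runs $\rho=(0,t,k)$, and $V=-\infty$ elsewhere. For $i=1,\dots,N-1$, make the following updates, ignoring indexes above $N$.
\begin{enumerate}
\item[(U1)] For each anchored run $\rho'=(s,t,k)$, raise $V(i+k,\rho')$ to at least
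\[
(k-1)\beta(\rho')+\max_\rho\bigl(V(i,\rho)+\min(\beta(\rho),\beta(\rho'))\bigr),
\]
where $\rho$ ranges over the anchored runs that end at $s$.
\item[(U2)] For all $v,v',k_1,k_2,k_3$ and each run $\rho'=(t,v',k_3)$, raise $V(i+k_2+k_3,\rho')$ to at least
\[
(k_3-1)\beta(\rho')+\max\bigl(V(i,(v,s,k_1))+\psi(s,t)\bigr),
\]
where the maximum is over the triples of Proposition \ref{kernel} with $t\in J$, and the runs $(v,s,k_1)$ with $s\in I$.
\end{enumerate}
Maximize $V(N,\rho)+\beta(\rho)$, recover the chain by backtracking, and separate repeated points by moving them less than $\delta$.

\noindent\hrulefill

\begin{theorem}\label{thAlgo}
Let $m\geqslant1$ be rational or infinite. In a polygonal PF, Algorithm 1 computes a $(1-\eps)$-approximation of $p$-dispersion-MSm in $O^*(1/\eps)$ time.
\end{theorem}

\begin{proof}
By Proposition \ref{kernel}(a), each finite $V(i,\rho)$ is at most the score of the sequence that produced it.

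Conversely, cut the optimal chain of Proposition \ref{structure} at its pinned and loose points. Each piece has equal gaps, and rounding turns it into a run. The first and last pieces have a pinned end. A piece with two loose ends is preceded by a piece that starts at a vertex, and followed by one that ends at a vertex. It thus defines a feasible pair, and (U2) crosses it together with the next piece. Every other piece, after the first, is crossed by (U1). By (\ref{round}) and Proposition \ref{kernel}(b), each update loses $O(p\delta)$. The returned chain therefore has $F\geqslant\OPT-O(p^2\delta)$. As $\OPT\geqslant1/8$, a suitable $\delta=\Theta(\eps/p^2)$ gives the ratio $1-\eps$.

We turn to the running time. For (U1), sort by value the anchored runs that end at each sample. Compute the prefix maxima of $V(i,\rho)+\beta(\rho)$ and the suffix maxima of $V(i,\rho)$. Each $\rho'$ then needs one binary search.

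For (U2), there are polynomially many choices of $i,v,v',k_1,k_2,k_3$. Fix one. For each $I$ in the list, build the upper convex hull of the points $(s,V(i,(v,s,k_1)))$ with $s\in I$ and a finite second coordinate. For a triple with $\psi(s,t)=as+bt+c$, a binary search on this hull maximizes $V+as$. This leaves an affine function of $t$ on $J$. For each $J$, compute the upper envelope of these functions and evaluate it at the samples of $J$. Each sample lies in $O(\log(1/\delta))$ distinct sets $I$ or $J$, so the total time is $O^*(1/\eps)$. All the numbers involved have $O^*(1)$ bits.
\end{proof}

\section{Discussions}

\subsection{Limits of discretization for bi-objective LPs}

Theorem \ref{thConvex} restricts every way of choosing candidate points, including adaptive ones. For the second part below, we use that $k$-SUM is W[1]-hard with parameter $k$ \cite{alw}. This problem asks whether $k$ of $q$ given integers in $[-q^{2k},q^{2k}]$ sum to zero. As usual, $o(1)$ denotes a function that tends to zero at a computable rate.

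\begin{coro}\label{cor}
Consider Euclidean $p$-dispersion-MSm in convex polygonal PFs.
\begin{enumerate}
\item[(a)] Unless P $=$ NP, no algorithm polynomial in $L$ and $\log(1/\eps)$ outputs a finite set of rational points of $E$ that contains a $(1-\eps)$-approximation.
\item[(b)] Unless FPT $=$ W[1], no algorithm computes a $(1-\eps)$-approximation in $\eps^{-o(1)}L^{O(1)}$ time.
\end{enumerate}
\end{coro}

\begin{proof}
For (a), apply Theorem A to the set, with distances evaluated to polynomially many bits. By Theorem \ref{thConvex}, this would solve Partition in polynomial time.

For (b), adding one number of size $q^{O(k)}$ to all the integers of a $k$-SUM instance enforces the cardinality $k$ and gives a Subset Sum instance. Two more items turn it into a Partition instance with sum $q^{O(k)}$. By Theorem \ref{thConvex}, a precision $1/\eps=q^{O(k)}$ suffices. Once $q$ exceeds a computable function of $k$, the factor $\eps^{-o(1)}$ is at most $q$. Smaller instances are solved by enumeration, so $k$-SUM would be fixed-parameter tractable.
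\end{proof}

\subsection{The two other polynomial variants}

The two other variants solved by DP in \cite{dupin} behave differently. By Proposition \ref{maxmin}, Max-min $p$-dispersion in a polygonal PF is solvable with additive error $\delta$ in time polynomial in $L$ and $\log(1/\delta)$.

Max-Sum-Neighbor $p$-dispersion maximizes $\sum g_i$. This sum is convex in the position of a point on an edge, so the point can slide without loss to a vertex or onto a neighbor. Inserting a point never decreases the sum. Hence the vertices suffice as candidates when $p\leqslant n$, and any selection containing all the vertices is optimal when $p>n$. Among the three variants, only Max-Sum-min becomes hard to solve to high precision.

\section{Conclusion and perspectives}

The polynomial complexity of Max-Sum-min $p$-dispersion in a finite 2D PF extends to polygonal PFs for the $\ell_1$ distance. Unless P $=$ NP, it extends for no rational or infinite $m>1$, and with the Euclidean distance it already fails for bi-objective LPs. This hardness is weak, since a $(1-\eps)$-approximation takes $O^*(1/\eps)$ time. For $m>1$, that exponent is optimal provided that Subset Sum has no $T^{1-\gamma}q^{O(1)}$ time algorithm with $\gamma>0$.

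The proof of this optimality uses disconnected PFs. For convex PFs with the Euclidean distance, the best exponent remains open. We have also not treated distances raised to a power $\alpha\neq1$, nor whether the Euclidean decision problem belongs to NP.

\end{document}
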